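\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{^{\mathrm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\dd}{\,\mathrm d}

\title{\bf A Short Proof of the Asymptotic Representation for Generalized Additive Conditional Quantile Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Cheng and De Gooijer (2023) estimate the components of a generalized additive quantile model with unknown link by integrating ratios of local polynomial derivative estimators. Their main theorem represents each estimated component as a single sum over the observations of an absolutely regular process. We give a short, self-contained proof, based on convexity, Bernstein's inequality and second moments. It covers a wider range of bandwidths, and mixing coefficients of order $k^{-4}$ in every dimension. The printed formulas need corrections to their sign, their centring and one weight. We prove the corrected formulas and show by an example that the printed statement fails.
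\end{abstract}

\section{Introduction}

Let $q(x)$ be the conditional quantile of level $\alpha\in(0,1)$ of a response $Y$ given covariates $X=x\in\R^d$, $d\ge2$. The data $Z_i=(X_i,Y_i)$, $1\le i\le n$, come from a strictly stationary, absolutely regular process, and
\begin{equation}\label{model}
q(x)=G\Big(\sum_{u=1}^d q_u(x_u)\Big),
\end{equation}
where neither the link $G$ nor the components $q_u$ are known.

For the identity link, estimators were developed by De Gooijer and Zerom (2003) and Horowitz and Lee (2005), among others. Horowitz (2001) removed an unknown link from a mean regression by taking ratios of derivatives. Cheng and De Gooijer (2023), CDG below, carried this construction over to \eqref{model}. Their main result, Theorem 3.1, is a linear representation of each estimated component with error $\op((nh)^{-1/2})$, where $h$ is the bandwidth.

Theirs is the only proof we know. Following Chaudhuri (1991) and Honda (2004), it first obtains a consistency rate from the loss, and then a Bahadur representation from the discontinuous score, both at random evaluation points. It continues with a bias lemma, a refined uniform rate that uses moments of U-statistics up to order ten, and boundary calculations for each part of the theorem. Quoting the uniform Bahadur representation of Kong, Linton and Xia (2010) would move part of this work elsewhere. It would also add assumptions: they require bounded conditional densities of the covariates given the responses, and their sufficient mixing exponent grows with the number of fitted coefficients.

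The proof given here rests on three observations.
\begin{enumerate}
\item A difference quotient of the loss, with step equal to the accuracy wanted, is Lipschitz in all parameters and obeys the same variance bound as an increment of the score. A plain grid controls it. Convexity then gives the rate, the linear term and the bias together, for all evaluation points and all leave-one-out fits.
\item The bandwidth condition already makes the square of the crude $d$-dimensional error negligible. No refined uniform rate is needed, and the only double sum is handled by its second moment.
\item Derivative weights annihilate constants. After integration over a box, only observations near its faces contribute. One such calculation gives both parts of the theorem.
\end{enumerate}
The individual tools are not new. The convexity argument is that of Pollard (1991) and Hjort and Pollard (1993, Lemma 2), and the integral form of the loss is from Knight (1998). Guerre and Sabbah (2012) also centre at a population local fit. Chaudhuri, Doksum and Samarov (1997) treat averaged quantile derivatives by linearization followed by projection, and we keep that outline, as CDG do. The blocking argument is as in Yu (1994), and the bound for double sums goes back to Yoshihara (1976). We prove the versions that we use.

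Section 2 recalls the estimators. Section 3 states the theorem and compares it with the printed version, and Section 4 concludes. Appendices A--D contain all proofs. No result of CDG is used in them.

We write $P$ for the law of $Z_1$ and $P_n$ for the empirical measure. The mixing coefficient $\beta(k)$ is the total variation distance between the joint law of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge k}$ and the product of their laws. The symbol $\|\cdot\|$ is the supremum norm, and $C$ is a constant, free of $n$, that may change from line to line.

\section{Methodology}

\subsection{Preamble}

Fix a box $\X=\prod_k[a_k,b_k]$ in the interior of the support of $X$, points $x_{k,0}\in(a_k,b_k)$, and probability densities $w_1$ on $[a_1,b_1]$ and $w_2$ on $[a_2,b_2]$. The model is normalized by $q_k(x_{k,0})=0$ and $\int w_1/q_1'=1$.

For $2\le u\le d$, write a point of $\X$ as $(t,z)\in\X_{1,u}\times\X_{\bar u}$, where $t=(t_1,t_u)$ holds coordinates $1$ and $u$ and $z$ holds the rest. Let $p_{\bar u}$ be the density of the corresponding subvector $X_{\bar u}$, and put
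\[
D(t)=\binom{D_{1,u}(t)}{D_u(t)}=\int_{\X_{\bar u}}\binom{\partial_1q(t,z)}{\partial_uq(t,z)}p_{\bar u}(z)\dd z .
\]
If $d=2$, there is no $z$: integrals and averages over it are omitted, and $p_{\bar u}=1$. By \eqref{model}, $D_u/D_{1,u}=q_u'/q_1'$. Hence, for $2\le u\le d$,
\begin{equation}\label{Phiu}
q_u(x_u)=\Phi_u(D):=\int_{x_{u,0}}^{x_u}\!\int\frac{D_u(t)}{D_{1,u}(t)}w_1(t_1)\dd t_1\dd t_u .
\end{equation}
For the first component, use the vector $D$ belonging to $u=2$ and set
\[
H(t_1)=\int\frac{D_{1,2}(t)}{D_2(t)}w_2(t_2)\dd t_2,\qquad
c=\int\frac{w_1}{H},\qquad c_1(x_1)=\int_{x_{1,0}}^{x_1}H .
\]
Then $H=q_1'/c$, so that
\begin{equation}\label{Phi1}
q_1(x_1)=\Phi_1(D):=c\,c_1(x_1).
\end{equation}

\subsection{Estimating the additive components}

Let $A(s)$ be the vector of monomials $s^\lambda$, $s\in\R^d$, of degree $|\lambda|\le p-1$. Let $e_0$ and $e_k$ be the unit vectors that select $1$ and $s_k$, and let $J$ be the matrix with rows $e_1\T$ and $e_u\T$. For a kernel $K$, put $K_x(y)=K((y-x)/h)$ and $A_x(y)=A((y-x)/h)$. With $\rho_\alpha(y)=|y|+(2\alpha-1)y$, the local fit $\widehat\theta_x$ is any measurable minimizer of the convex function
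\[
L_x(\theta)=\frac1{2nh^d}\sum_{i=1}^nK_x(X_i)\,\rho_\alpha\big(Y_i-\theta\T A_x(X_i)\big).
\]
The fit $\widehat\theta^{(j)}_x$ omits the $j$th summand. The estimators of CDG are
\[
\widehat q_u(x_u)=\Phi_u(\widehat D),\qquad
\widehat D(t)=\frac1{nh}\sum_{j=1}^nJ\widehat\theta^{(j)}_{(t,X_{j,\bar u})}\,\I(X_{j,\bar u}\in\X_{\bar u}),
\]
with $\widehat D(t)=h^{-1}J\widehat\theta_t$ if $d=2$. The proof shows that they are well defined with probability tending to one.

\section{Convergence of the additive components}

Put $\varepsilon_i=Y_i-q(X_i)$ and $\psi_i=\alpha-\I(\varepsilon_i\le0)$. We use the following conditions, in which $\mathcal U$ is a neighbourhood of $\X$.
\begin{enumerate}
\item[(A1)] $q\in C^p(\mathcal U)$. Each $D_{1,u}$ has no zero on $\X_{1,u}$, and $D_2$ has none on $\X_{1,2}$.
\item[(A2)] $K$ is a Lipschitz probability density on $\R^d$ that vanishes outside $[-1,1]^d$.
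\item[(A3)] $X$ has a bounded density $p_X$. Given $X=x\in\mathcal U$, the error $\varepsilon$ has a density $g(x,\cdot)$ whose derivative is bounded near $0$, uniformly in $x$. The function $g_1(x)=g(x,0)p_X(x)$ is Lipschitz and bounded away from zero on $\mathcal U$.
\item[(A4)] The pairs $(X_1,X_{1+l})$, $l\ge1$, have uniformly bounded densities.
\item[(A5)] $\beta(k)=O(k^{-r})$ with $r\ge4$, and $h\asymp n^{-\kappa}$ with
\[
\frac1{2p+d}\le\kappa<\frac{1-1/r}{3d+2+d/r}.
\]
\item[(A6)] $w_1$ and $w_2$, extended by zero, are Lipschitz, and each $p_{\bar u}$ is Lipschitz near $\X_{\bar u}$.
\end{enumerate}
Note that (A5) forces $p>d+1$, and that $\E(\psi_i\mid X_i)=0$ when $X_i\in\mathcal U$.

Let $Q=\int AA\T K$, a positive definite matrix. Define
\begin{gather*}
S_x=\int A(s)A(s)\T K(s)g_1(x+hs)\dd s,\qquad
\bar\theta_x=S_x^{-1}\int A(s)K(s)(g_1q)(x+hs)\dd s,\\
\bar D(t)=\frac1h\int_{\X_{\bar u}}J\bar\theta_{(t,z)}\,p_{\bar u}(z)\dd z,\qquad
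\mu_u=\Phi_u(\bar D)-\Phi_u(D).
\end{gather*}
Thus $\bar\theta_x$ is a weighted least squares fit to $q$, and $\mu_u$ is a nonrandom bias. As in CDG, let
\[
f_k(\tau)=\I(|\tau|\le1)\int_{\{s_k\le\tau\}}A(s)K(s)\dd s .
\]
For a box $B=\prod_k[a_k',b_k']$, put $B^h=\prod_k[a_k'-h,b_k'+h]$ and
\[
F_{B,k}(y)=\I(y\in B^h)\Big[f_k\Big(\frac{y_k-a_k'}h\Big)-f_k\Big(\frac{y_k-b_k'}h\Big)\Big].
\]
In the next two lemmas $T\subseteq\X_{1,u}$ is a fixed rectangle, $B=T\times\X_{\bar u}$, and $\phi$ is a fixed $\R^2$-valued function.

\begin{lemma}\label{lin}
Under (A1)--(A5), $\|\widehat D-D\|+\|\bar D-D\|=\op((nh)^{-1/4})$. If $\phi$ is integrable on $T$, then
\begin{equation}\label{linrep}
\sqrt{nh}\int_T\phi\T(\widehat D-\bar D)\dd t=\frac1{\sqrt{nh}}\sum_{i=1}^n\psi_i\,\omega(X_i)+\op(1),
\end{equation}
where, with $x=(t,z)$,
\[
\omega(y)=h^{-d}\int_Bp_{\bar u}(z)\,\phi(t)\T JS_x^{-1}A_x(y)K_x(y)\dd x .
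\]
\end{lemma}

\begin{lemma}\label{face}
Suppose in addition that $\phi$ is Lipschitz near $T$ and $p_{\bar u}$ is Lipschitz near $\X_{\bar u}$. Put $m\T=p_{\bar u}\,\phi\T JQ^{-1}/g_1$. Then \eqref{linrep} holds with $\omega$ replaced by $m\T\sum_{k=1}^dF_{B,k}$. The $k$th summand may be omitted if $m$ vanishes on the two faces $y_k=a_k'$ and $y_k=b_k'$ of $B$.
\end{lemma}

Fix $x_u\in[a_u,b_u]$ and let $\chi_u=\operatorname{sgn}(x_u-x_{u,0})$. Let $B_u$ be the box $\X$ with its $u$th side replaced by the interval between $x_{u,0}$ and $x_u$. With every function evaluated at the relevant coordinates of a point near $\X$, set
\[
m_u\T=\frac{w_1p_{\bar u}}{D_{1,u}\,g_1}\Big(e_u-\frac{D_u}{D_{1,u}}e_1\Big)\T Q^{-1}\quad(u\ge2),\qquad
m_1\T=\frac{w_2p_{\bar 2}}{D_2\,g_1}\Big(e_1-\frac{D_{1,2}}{D_2}e_2\Big)\T Q^{-1}.
\]

\begin{theorem}\label{main}
Assume (A1)--(A6).
\begin{enumerate}
\item[i)] For $2\le u\le d$,
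\begin{equation}\label{main1}
\sqrt{nh}\big(\widehat q_u(x_u)-q_u(x_u)-\mu_u\big)
=\frac{\chi_u}{\sqrt{nh}}\sum_{i=1}^n\psi_i\,m_u(X_i)\T\sum_{k\ne1}F_{B_u,k}(X_i)+\op(1).
\end{equation}
\item[ii)] For the first component,
\begin{multline}\label{main2}
\sqrt{nh}\big(\widehat q_1(x_1)-q_1(x_1)-\mu_1\big)
=\frac1{\sqrt{nh}}\sum_{i=1}^n\psi_i\,m_1(X_i)\T\Big[\chi_1c\sum_{k\ne2}F_{B_1,k}(X_i)\\
-\frac{c_1(x_1)w_1(X_{i,1})}{H(X_{i,1})^2}\sum_{k\ge3}F_{\X,k}(X_i)\Big]+\op(1).
\end{multline}
\item[iii)] For $1\le u\le d$, $\mu_u=O(h^{p-1})$, so $\mu_u$ may be omitted if $\kappa>1/(2p-1)$. If $q\in C^{p+1}(\mathcal U)$ and
\begin{equation}\label{mom}
e_k\T Q^{-1}\int s^\lambda A(s)K(s)\dd s=0\qquad(1\le k\le d,\ |\lambda|=p),
\end{equation}
then $\mu_u=O(h^p)$, and it may be omitted if $\kappa>1/(2p+1)$.
\end{enumerate}
\end{theorem}

\begin{remark}[The conditions]
Conditions (B3) and (B6) of CDG require, among other things, $r\ge\max(d,11)$ and
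\[
\frac1{2p+1}\le\kappa\le\frac{1-1/r}{3d+2+2d/r-d/r^2}.
\]
Condition (A5) contains this whole range, including both endpoints. Condition (A1) comes from their Section 2 and their identification condition (B9). Conditions (A2)--(A4) correspond to (B1), (B2), (B4), (B5) and (B7). We read these as their proof uses them: $h$ has exact order $n^{-\kappa}$, regularity extends to the kernel windows around $\X$, and the bound in (B7) does not depend on the lag.

Condition (A6) is (B10) together with smoothness that CDG use without listing it, since their proof differentiates $w_1p_{\bar u}/(g_1D_{1,u})$ and its analogues. Remark \ref{example} shows that it cannot simply be dropped. It enters only through Lemma \ref{face}. Without it, Appendix C still gives a linear representation, with the weights $\omega$ of Lemma \ref{lin}.
\end{remark}

\begin{remark}[The printed formulas]
For $x_u>x_{u,0}$, the set $B_u^h$ is the set $A_{(u)}$ of CDG, and \eqref{main1} and \eqref{main2} are their (3.3) and (3.4) with four corrections.
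\begin{enumerate}
\item[(a)] They print $1-\alpha$ in place of $\alpha$ in $\psi_i$. The loss $\rho_\alpha$ requires $\alpha$.
\item[(b)] Their differences of $f_k$ have the opposite sign.
\item[(c)] They omit the bias from the theorem, although a bias appears in its proof and in their Corollary 3.1. Their calculation of it uses \eqref{mom}. That identity holds by parity when $K$ is an even function and $p$ is even, but not in general.
\item[(d)] The last term of \eqref{main2}, present only for $d\ge3$, comes from estimating $c=\int w_1/H$. It therefore carries the factor $H^{-2}$ and involves all of $[a_1,b_1]$. In their proof of part ii), this factor is present in $I_{11}$ and is lost in $I_{111}$.
\end{enumerate}
\end{remark}

\begin{remark}[An example]\label{example}
The printed statement does not hold as it stands. Take independent observations with $d=2$, $p=5$, $\alpha=1/2$ and $q(x)=x_1+x_2+x_2^5$. Let $X$ be uniform on $[-2,2]^2$ and let $\varepsilon$ be standard normal and independent of $X$. Take $\X=[-1,1]^2$, $x_{k,0}=0$, $x_2=1/2$, smooth weights satisfying (A6), and $K(s)\propto(1-|s|^2)_+^2$. Since $r$ is arbitrary, CDG allow every $\kappa\in[1/11,1/8)$.

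By Fubini's theorem, for $j,k\ge1$,
\begin{equation}\label{mass}
\int_{-1}^1e_j\T Q^{-1}f_k(\tau)\dd\tau=e_j\T Q^{-1}\int(1-s_k)A(s)K(s)\dd s=e_j\T(e_0-e_k)=-\I(j=k).
\end{equation}
So the leading term of \eqref{main1}, for $u=2$, has a positive limiting variance, and it is asymptotically normal by Lindeberg's theorem. For $\kappa>1/9$ the bias is negligible, and the representation cannot also hold with the opposite sign.

Next let $\pi$ be the monic orthogonal polynomial of degree five for the second marginal of $K$. Under $K$, the conditional mean of $s_1^j$ given $s_2$ is a polynomial of degree at most $j$. Hence $\pi(s_2)$ is orthogonal to every entry of $A$, and the least squares fit to $s_2^5$ is $s_2^5-\pi(s_2)$. This gives $\mu_2=-\pi'(0)x_2h^4$. Since $\pi$ is odd and has simple zeros, $\pi'(0)\ne0$. Thus $\sqrt{nh}\,|\mu_2|\to\infty$ for $\kappa<1/9$, and the bias cannot be omitted.

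Finally, give $w_1$ one interior jump, which (B10) allows. Applying Lemma \ref{face} on each side of the jump adds a term in $f_1$ to \eqref{main1}. By \eqref{mass}, that term is not negligible.
\end{remark}

\section{Concluding Remarks}

Both representations follow from one convexity argument and one calculation on a box. The dependence enters only through the three elementary bounds of Appendix A. The model \eqref{model} enters only through the identities \eqref{Phiu} and \eqref{Phi1}. The result is a statement in probability, as is Theorem 3.1 of CDG. Their second order expansions, their almost sure uniform rates and their estimator of $G$ are separate results, which we have not treated.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chaudhuri, P. (1991). Global nonparametric estimation of conditional quantile functions and their derivatives. \emph{J. Multivariate Anal.}, 39, 246--269.

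Chaudhuri, P., Doksum, K. and Samarov, A. (1997). On average derivative quantile regression. \emph{Ann. Statist.}, 25, 715--744.

Cheng, Y. and De Gooijer, J.G. (2023). Estimating generalized additive conditional quantiles for absolutely regular processes. arXiv:2306.03674.

De Gooijer, J.G. and Zerom, D. (2003). On additive conditional quantiles with high-dimensional covariates. \emph{J. Amer. Statist. Assoc.}, 98, 135--146.

Guerre, E. and Sabbah, C. (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. \emph{Econometric Theory}, 28, 87--129.

Hjort, N.L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Honda, T. (2004). Quantile regression in varying coefficient models. \emph{J. Statist. Plann. Inference}, 121, 113--125.

Horowitz, J.L. (2001). Nonparametric estimation of a generalized additive model with an unknown link function. \emph{Econometrica}, 69, 499--513.

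Horowitz, J.L. and Lee, S. (2005). Nonparametric estimation of an additive quantile regression model. \emph{J. Amer. Statist. Assoc.}, 100, 1238--1249.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.}, 26, 755--770.

Kong, E., Linton, O. and Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. \emph{Econometric Theory}, 26, 1529--1564. arXiv:0709.1663.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory}, 7, 186--199.

Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. \emph{Z. Wahrsch. Verw. Gebiete}, 35, 237--252.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.}, 22, 94--116.

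\endgroup

\appendix

\section{Preliminary Lemmas}

Here we assume only that $\beta(k)=O(k^{-r})$ with $r\ge4$. The lemmas are applied to vectors entry by entry.

\begin{lemma}\label{var}
Let $|\zeta|\le1$, and suppose that $\E|\zeta(Z_0)\zeta(Z_k)|+(P\zeta)^2\le\gamma$ for all $k\ge1$. Then, for all $N$,
\[
\operatorname{Var}\sum_{i=1}^N\zeta(Z_i)\le CN\big(P\zeta^2+\gamma^{1-1/r}\big).
\]
In particular, the variance is always at most $CN\,P(\zeta\ne0)^{1-1/r}$.
\end{lemma}

\begin{proof}
The covariance at lag $k$ is at most $\min\{\gamma,2\beta(k)\}$ in absolute value. Sum over $k$, splitting at $k=\gamma^{-1/r}$. For the last claim take $\gamma=2P(\zeta\ne0)$.
\end{proof}

\begin{lemma}\label{max}
For each $n$, let $\{\zeta_\xi\}$ be a family of functions indexed by a subset of a fixed bounded Euclidean set. Suppose that $|\zeta_\xi|\le C$, that $|\zeta_\xi-\zeta_{\xi'}|\le Cn|\xi-\xi'|$, and that $\operatorname{Var}\sum_{i=1}^N\zeta_\xi(Z_i)\le N\sigma_n^2$ for all $N$ and $\xi$. Then
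\[
\sup_\xi|(P_n-P)\zeta_\xi|=\Op\big(\sigma_n\sqrt{n^{-1}\log n}+n^{1/r-1}\log n\big).
\]
\end{lemma}

\begin{proof}
At a cost of $O(1/n)$, restrict $\xi$ to an $n^{-2}$-net with at most $n^C$ points. Cut the sample into consecutive blocks of length $\ell=\lceil n^{1/r}\rceil$, the last possibly shorter. Separating one block at a time shows that the joint law of the odd-numbered blocks is within $(n/\ell)\beta(\ell)=o(1)$ of the product of their laws, in total variation. The same holds for the even-numbered blocks. We may therefore bound the two sums separately, treating the blocks in each as independent.

Bernstein's inequality says that a sum of independent centred variables, bounded by $M$ and with total variance at most $V$, exceeds $\sqrt{2V\tau}+M\tau$ in absolute value with probability at most $2e^{-\tau}$. Apply it to the centred block sums, with $M=C\ell$, $V=n\sigma_n^2$ and $\tau$ a large multiple of $\log n$. A union bound over the net finishes the proof.
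\end{proof}

\begin{lemma}\label{double}
Let $|U|\le1$, and suppose that $\int U(\cdot,a)\dd P=\int U(a,\cdot)\dd P=0$ for every $a$. Then $\E\big(\sum_{i,j=1}^nU(Z_i,Z_j)\big)^2\le Cn^2$.
\end{lemma}

\begin{proof}
Expand the square. Sort the four indices of a term as $j_1\le\dots\le j_4$, and put $k=\max(j_2-j_1,j_4-j_3)$. At most $C(k+1)n^2$ terms have a given $k$. If $k\ge1$, then $j_1$ or $j_4$ is at distance $k$ from the other three indices. Replacing that observation by an independent copy makes the expectation zero, and changes it by at most $2\beta(k)$. The total is thus at most $Cn^2\{1+\sum_k(k+1)\beta(k)\}\le Cn^2$.
\end{proof}

\section{Bahadur Representation}

Assume (A1)--(A5), and put
\[
\delta=(nh^d)^{-1/2}\log n,\qquad\eta=(h/n)^{1/2}.
\]
The first is a crude bound on the error of the local fit. The second is the accuracy needed, since $\eta/h=(nh)^{-1/2}$. Clearly $\eta=o(\delta)$. Moreover,
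\begin{gather}
h^p=O(\delta),\qquad\delta^2=o(h\eta),\label{r1}\\
h^{-d}n^{1/r-1}\log n=o(\eta),\qquad
h^{-d}\big\{(h^d\delta)^{1-1/r}n^{-1}\log n\big\}^{1/2}=o(\eta).\label{r2}
\end{gather}
Comparing powers of $n$, these four relations follow, in order, from
\[
(2p+d)\kappa\ge1,\quad(2d+3)\kappa<1,\quad(2d+1)\kappa<1-\tfrac2r,\quad\big(3d+2+\tfrac dr\big)\kappa<1-\tfrac1r .
\]
All four hold by (A5). For the third, note that $(2d+1)\kappa<\frac23(1-\frac1r)\le1-\frac2r$ when $r\ge4$.

All bounds below are uniform in $x\in\X$. By (A3), $S_x=g_1(x)Q+O(h)$, so the eigenvalues of $S_x$ stay away from zero. Let $\theta_x=(h^{|\lambda|}\partial^\lambda q(x)/\lambda!)_\lambda$ be the vector of scaled Taylor coefficients. Then $q(x+hs)-\theta_x\T A(s)=O(h^p)$ on $[-1,1]^d$, and
\begin{equation}\label{bias}
\bar\theta_x-\theta_x=S_x^{-1}\int A(s)K(s)g_1(x+hs)\big\{q(x+hs)-\theta_x\T A(s)\big\}\dd s=O(h^p).
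\end{equation}

\begin{theorem}\label{bah}
Let $W_x=(nh^d)^{-1}\sum_iK_x(X_i)A_x(X_i)\psi_i$ and $\theta_x^*=\bar\theta_x+S_x^{-1}W_x$. Then
\[
\sup_{x\in\X}|W_x|=\op(\delta),\qquad
\sup_{x\in\X}\Big(|\widehat\theta_x-\theta_x^*|+\max_{j\le n}|\widehat\theta^{(j)}_x-\theta_x^*|\Big)=\op(\eta).
\]
\end{theorem}

\begin{proof}
The summands of $W_x$ are bounded, centred, and Lipschitz in $x$ with constant $C/h$. By (A4), Lemma \ref{var} applies with $\gamma=Ch^{2d}$ and gives $\sigma_n^2=Ch^d$. Lemma \ref{max} and \eqref{r2} prove the first claim.

The function $\tau\mapsto\frac12\rho_\alpha(\varepsilon-\tau)$ is a primitive of $\I(\varepsilon\le\tau)-\alpha$. Therefore
\begin{equation}\label{quot}
\frac{L_x(\theta+\eta v)-L_x(\theta)}\eta=-v\T W_x+h^{-d}P_n\zeta_{x,\theta,v},
\end{equation}
where, with $\Delta=\theta\T A_x(X)-q(X)$,
\[
\zeta_{x,\theta,v}(Z)=\frac{K_x(X)}\eta\int_\Delta^{\Delta+\eta v\T A_x(X)}\big\{\I(\varepsilon\le\tau)-\I(\varepsilon\le0)\big\}\dd\tau .
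\]
Consider this family for $x\in\X$, $|\theta-\bar\theta_x|\le\delta$ and $|v|\le1$. It is uniformly bounded. It is also Lipschitz in $(x,\theta,v)$ with constant $C/(h\eta)\le Cn$. Indeed, if $|x-x'|\le h$ and $K_x(X)$ or $K_{x'}(X)$ is nonzero, then the kernel and both limits of integration vary with Lipschitz constant $C/h$. If $|x-x'|>h$, boundedness suffices.

Where $K_x(X)\ne0$, both limits of integration are $O(\delta)$, by \eqref{bias} and \eqref{r1}. So $\zeta_{x,\theta,v}$ vanishes unless $K_x(X)\ne0$ and $|\varepsilon|\le C\delta$. On this region the density of $(X,\varepsilon)$ at $(y,\tau)$ is $g_1(y)+O(\delta)$. It follows that $P(\zeta_{x,\theta,v}\ne0)\le Ch^d\delta$. It also follows, with $\Delta$ evaluated at $X=x+hs$, that
\begin{align*}
h^{-d}P\zeta_{x,\theta,v}
&=\int\frac{K(s)}\eta\int_\Delta^{\Delta+\eta v\T A(s)}\big\{g_1(x+hs)\tau+O(\delta^2)\big\}\dd\tau\dd s\\
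&=v\T S_x(\theta-\bar\theta_x)+\tfrac12\eta\,v\T S_xv+o(\eta).
\end{align*}
Lemma \ref{var} allows $\sigma_n^2=C(h^d\delta)^{1-1/r}$ in Lemma \ref{max}. By \eqref{r2}, $h^{-d}(P_n-P)\zeta_{x,\theta,v}=\op(\eta)$ uniformly over the family.

By the first claim, $\sup_x|\theta_x^*-\bar\theta_x|\le\delta$ with probability tending to one. We may then put $\theta=\theta_x^*$ in \eqref{quot}. The terms linear in $v$ cancel, which leaves
\begin{equation}\label{quad}
L_x(\theta_x^*+\eta v)-L_x(\theta_x^*)=\eta^2\big\{\tfrac12v\T S_xv+\op(1)\big\},
\end{equation}
uniformly in $x\in\X$ and $|v|\le1$. Omitting any one summand of $L_x$ changes the left side by at most $C\eta/(nh^d)=o(\eta^2)$. So \eqref{quad} holds for all the leave-one-out losses at once.

Fix $0<a<1$. With probability tending to one, each of these convex functions is larger on the sphere $|\theta-\theta_x^*|=a\eta$ than at its centre. By convexity it is then also larger everywhere outside the sphere. Hence its minimizers exist and lie within $a\eta$ of $\theta_x^*$.
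\end{proof}

\section{Proof of Theorem \ref{main}}

The denominators $D_{1,u}$ and $D_2$ are bounded away from zero. So is $H$, because $D_{1,2}/D_2$ is continuous and has no zero on the rectangle $\X_{1,2}$. Expanding the ratios in \eqref{Phiu} and \eqref{Phi1} gives, for bounded $R$ with $\|R\|$ small,
\begin{equation}\label{taylor}
\Phi_u(D+R)=\Phi_u(D)+\Phi_u'(R)+O(\|R\|^2),
\end{equation}
where $\Phi_u'$ is a bounded linear functional, written out below. Apply this with $R=\widehat D-D$ and with $R=\bar D-D$, and subtract. By the first claim of Lemma \ref{lin},
\[
\widehat q_u(x_u)-q_u(x_u)-\mu_u=\Phi_u'(\widehat D-\bar D)+\op\big((nh)^{-1/2}\big).
\]
Let $T_u$ be the projection of $B_u$ on the two coordinates of $t$.

\emph{i)} For $u\ge2$,
\[
\Phi_u'(R)=\chi_u\int_{T_u}\phi_u\T R\dd t,\qquad
\phi_u=\frac{w_1}{D_{1,u}}\binom{-D_u/D_{1,u}}{1}.
\]
By (A1) and (A6), Lemma \ref{face} applies with $\phi=\phi_u$, for which $m=m_u$. The summand $k=1$ drops out because $w_1(a_1)=w_1(b_1)=0$. This is \eqref{main1}.

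\emph{ii)} To first order, $H$ changes by $\dot H=\int\phi_1\T R\dd t_2$, where
\[
\phi_1=\frac{w_2}{D_2}\binom{1}{-D_{1,2}/D_2}.
\]
Then $c_1(x_1)$ changes by $\int_{x_{1,0}}^{x_1}\dot H$, and $c$ changes by $-\int w_1\dot H/H^2$. Hence
\[
\Phi_1'(R)=\chi_1c\int_{T_1}\phi_1\T R\dd t-c_1(x_1)\int_{\X_{1,2}}\frac{w_1}{H^2}\,\phi_1\T R\dd t .
\]
Apply Lemma \ref{face} to each integral. The factor $w_2$ removes the summand $k=2$ from both, and $w_1$ removes $k=1$ from the second. This is \eqref{main2}.

\emph{iii)} Since $h^{-1}J\theta_x=(\partial_1q(x),\partial_uq(x))\T$, relation \eqref{bias} gives $\|\bar D-D\|=O(h^{p-1})$. If $q\in C^{p+1}$, it also gives
\[
\bar\theta_x-\theta_x=h^p\sum_{|\lambda|=p}\frac{\partial^\lambda q(x)}{\lambda!}\,Q^{-1}\int s^\lambda A(s)K(s)\dd s+O(h^{p+1}).
\]
Under \eqref{mom}, $J$ annihilates the sum, so $\|\bar D-D\|=O(h^p)$. In both cases $\mu_u=O(\|\bar D-D\|)$ by \eqref{taylor}. \qed

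\section{Proofs of Lemmas \ref{lin} and \ref{face}}

\begin{proof}[Proof of Lemma \ref{lin}]
Write $\widetilde X_j=(t,X_{j,\bar u})$ and $\I_j=\I(X_{j,\bar u}\in\X_{\bar u})$. Theorem \ref{bah} is uniform in $x$, so it applies at the random points $\widetilde X_j$ with $\I_j=1$. Uniformly in $t$,
\begin{equation}\label{split}
\widehat D(t)=\frac1{nh}\sum_{j=1}^n\I_jJ\bar\theta_{\widetilde X_j}
+\frac1{nh}\sum_{j=1}^n\I_jJS_{\widetilde X_j}^{-1}W_{\widetilde X_j}+\op\big((nh)^{-1/2}\big).
\end{equation}
The function $x\mapsto h^{-1}J\bar\theta_x$ is bounded, by \eqref{bias}. It has Lipschitz constant $C/h$, because $g_1$ and $q$ are Lipschitz near $\X$. By Lemmas \ref{var} and \ref{max} with $\sigma_n=C$, the first term of \eqref{split} is $\bar D(t)+\Op(\sqrt{n^{-1}\log n})$ uniformly in $t$. This error is $\op((nh)^{-1/2})$.

The second term of \eqref{split} is uniformly $\op(\delta/h)$, and $\|\bar D-D\|=O(h^{p-1})=O(\delta/h)$ by \eqref{bias}. Since $\delta/h=o((nh)^{-1/4})$ by \eqref{r1}, the first claim follows.

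Now write the second term as $n^{-2}h^{-d-1}\sum_{i,j}U_t(Z_i,Z_j)$, where
\[
U_t(Z_i,Z_j)=\I_jJS_{\widetilde X_j}^{-1}A_{\widetilde X_j}(X_i)K_{\widetilde X_j}(X_i)\,\psi_i .
\]
This kernel is bounded and has mean zero in its first argument. Put $\bar U_t(Z_i)=\int U_t(Z_i,\cdot)\dd P$. Then $U_t-\bar U_t$ has mean zero in each argument. By Lemma \ref{double}, replacing $U_t$ by $\bar U_t$ causes an error whose expected absolute value is at most $Cn^{-1}h^{-d-1}=o((nh)^{-1/2})$, uniformly in $t$. By Fubini's theorem, the integral of this error against $\phi$ is $\op((nh)^{-1/2})$. Finally, $h^{-d}\int_T\phi\T\bar U_t(Z_i)\dd t=\psi_i\,\omega(X_i)$, which gives \eqref{linrep}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{face}]
Both $\omega$ and the $F_{B,k}$ vanish outside $B^h$. For $y\in B^h$, substitute $x=y-hs$ in $\omega$. Since $S_x^{-1}=Q^{-1}/g_1(x)+O(h)$ and $m$ is Lipschitz,
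\begin{equation}\label{frozen}
\omega(y)=m(y)\T\int A(s)K(s)\prod_{k=1}^d\I\Big(\frac{y_k-b_k'}h\le s_k\le\frac{y_k-a_k'}h\Big)\dd s+O(h).
\end{equation}
Now $\int AK=Qe_0$ and $Je_0=0$, so $m\T\int AK=0$. Consequently $m\T\int_{\{s_k\le\tau\}}AK=m\T f_k(\tau)$ for every real $\tau$.

Call $k$ \emph{active} at $y$ if $y_k$ is within $h$ of $a_k'$ or $b_k'$. If $k$ is not active, then $F_{B,k}(y)=0$, and the $k$th indicator in \eqref{frozen} equals one on the support of $K$. So the main term of \eqref{frozen} equals $m(y)\T\sum_kF_{B,k}(y)$ whenever at most one index is active. The points of $B^h$ with two or more active indices form a set of probability $O(h^2)$. Hence
\[
\omega-m\T\sum_kF_{B,k}=R_1+R_2,\qquad|R_1|\le Ch,\quad|R_2|\le C,\quad P(R_2\ne0)\le Ch^2,
\]
where $R_1$ and $R_2$ vanish outside $B^h$. If $m$ vanishes on the two $k$th faces, then $m\T F_{B,k}=O(h)$, and this summand can be absorbed into $R_1$.

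The variables $\psi_iR_1(X_i)$ and $\psi_iR_2(X_i)$ are centred. Lemma \ref{var}, applied to $\psi R_1/(Ch)$ and to $\psi R_2/C$, gives
\[
\E\Big(\frac1{\sqrt{nh}}\sum_{i=1}^n\psi_i\,(R_1+R_2)(X_i)\Big)^2\le C\big(h+h^{1-2/r}\big)\to0 .\qedhere
\]
\end{proof}

\end{document}
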